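# Blind Inference of Eigenvector Centralities on Directed Graphs under Generic Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the nodes of a hidden directed network can be ranked by eigenvector centrality from the outputs of an unknown graph filter. Without symmetry, the signal covariance need not determine the edges, and its principal component can reverse the influence ranking. We show that the centralities can still be recovered. Among strongly connected digraphs with rational weights, the covariance of white noise passed through a generic filter of order $T\ge2$ determines both the left and the right Perron vector. If competing filters may have any order, it determines no continuous feature other than functions of these two vectors. For integer weights with degrees at most $d$, sub-Gaussian inputs, bounded filter coefficients and a fixed known $T$, we give a polynomial-time algorithm that uses $(d/\epsilon)^{O_T(1)}\log n$ signals. With high probability it returns the exact rankings or abstains, and it abstains on at most an $\epsilon$-fraction of filters. For real weights, one process is not enough. However, the covariances of $O(T^4)$ generic processes of known order $T\ge2$ determine both Perron vectors of every strongly connected digraph, even when their common nonsingular input covariance is unknown.

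## I. Introduction

Computing eigenvector centrality ordinarily requires the whole network. Roddenberry and Segarra [1] showed that this requirement can be avoided. When white noise passes through an unknown polynomial filter of a symmetric adjacency matrix, the output covariance has the same eigenvectors as the graph. For low-pass filters, its principal component is the centrality vector.

This argument depends on symmetry, while networks of trust, citation and imitation are directed. Consider the task that motivates [1]: finding the most influential member of a population from snapshots of its opinions. In the DeGroot model [2], opinions are repeatedly averaged by a primitive row-stochastic matrix, and each person's weight in the consensus is given by the *left* Perron vector. The principal component of the snapshots tends instead to the *right* Perron vector, which is constant. Learning the graph first is not always possible either, since different edge sets can produce identical Gaussian data under every filter. We therefore ask:

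*Does a process on a directed network reveal the centrality ranking, even when it does not reveal the edges?*

For generic filters the answer is yes, given either rational weights or several processes. The reason is a scalar identity. Let $u$ and $v$ be the unit left and right Perron vectors. Whatever the filter, a nonsingular covariance $C$ generated from white noise satisfies

$$(u^\top Cu)\,(v^\top C^{-1}v)=1. \tag{1}$$

One equation seems too little to fix $2n-2$ unknowns. But if a rival network with rational weights explains the data for one generic filter, its Perron vectors must satisfy (1) for *all* filters of that order. From order two on, this family of equations has a single positive solution.

### A. Related literature

Blind centrality estimation has been developed for undirected graphs. The sampling bounds of [1] depend on the eigengap and on the differences between centralities. The low-pass assumption is removed in [3]. He and Wai [4], [5] allow colored inputs, at the price of an error governed by the low-pass strength of the filter or of structural assumptions on the input.

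Work on directed graphs has aimed at the full topology. Shafipour, Buciulea, Segarra, Marques and Mateos [6] show that one covariance fixes an asymmetric filter only up to an orthogonal factor. They remove this ambiguity using four processes with *known*, suitably diverse input covariances. Han, Rajan and Leus [7] treat the single-pole filter and choose among the orthogonal factors with a sparsity penalty. For that filter, acyclic graphs are identifiable under equal noise variances [8]. Our identifiability results need no sparsity, acyclicity or randomness of the graph.

Two of our techniques have precedents. Counting dimensions to show that a few generic experiments suffice is due to Sontag [9]. Decoding integers from a noisy combination with generic real coefficients is used in real interference alignment [10] and in lattice-based regression [11]. There the decoder knows the coefficients, whereas here it does not.

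### B. Contributions and outline

1. With rational weights and white input, one generic process of order $T\ge2$ identifies both Perron vectors. Against rival filters of unrestricted order, it identifies no further continuous feature (Theorem 1).
2. With real weights and an unknown nonsingular input covariance, a number of generic processes depending only on the order $T\ge2$ identifies both vectors (Theorem 2).
3. With integer weights, white sub-Gaussian input and a fixed known order, a polynomial-time algorithm finds the exact rankings for most filters. For bounded degrees it uses $O(\log n)$ signals. On the remaining filters it may abstain, but with high probability it does not err (Theorem 3).

Sections II and III set up the problem. Section IV treats exact covariances and Section V treats finite samples. Section VI gives examples and lower bounds, and Section VII lists open questions.

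## II. Preliminaries

### A. General notation

A vector or matrix is *positive* if all its entries are. We write $X\succeq0$ for positive semidefiniteness, $\operatorname{adj}X$ for the adjugate, and $\|X\|_{\max}$ for the largest absolute entry. For $M\succ0$, let $\|x\|_M^2=x^\top Mx$. Throughout, $n\ge2$.

### B. Digraphs and eigenvector centrality

A *network* is an irreducible nonnegative matrix $A\in\mathbb R^{n\times n}$, that is, a strongly connected weighted digraph with loops allowed. The entry $A_{ij}$ is the weight with which $j$ acts on $i$.

By the Perron–Frobenius theorem, the spectral radius $\lambda$ is an algebraically simple eigenvalue, and all other eigenvalues have smaller real part. The only positive unit eigenvectors of $A^\top$ and $A$ are the vectors $u=u_A$ and $v=v_A$ with

$$A^\top u=\lambda u,\qquad Av=\lambda v .$$

We call $u$ the *influence* and $v$ the *exposure*. Each induces a weak ordering of the nodes. For symmetric $A$, both equal the centrality of [1].

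### C. Graph filters

A filter of order $T\ge1$ is a polynomial $\mathcal H_\gamma(x)=\sum_{k=0}^T\gamma_kx^k$ with $\gamma\in\mathbb R^s$, where $s=T+1$. It is *generic* if its coefficients are algebraically independent over $\mathbb Q$. Lebesgue-almost every filter is generic.

For example, DeGroot averaging with time-varying step sizes and unknown input amplitude gives $\theta\prod_{t=1}^T(1-\alpha_t+\alpha_tx)$. This filter is almost surely generic when its parameters have a joint density.

Put $N=s(s+1)/2$ and $\nu(g)=(g_kg_l)_{k\le l}\in\mathbb R^N$. An *array* is a family $S=(S_{kl})_{0\le k\le l\le T}$ of symmetric $n\times n$ matrices. It defines the quadratic map

$$X_S(g)=\sum_{k\le l}g_kg_lS_{kl}.$$

### D. Standard tools

**(F1)** A set defined by a first-order formula in integer polynomial inequalities is semialgebraic. Membership in it is determined by the signs of finitely many integer polynomials, which are computable from the formula (Tarski–Seidenberg [12]).

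**(F2)** A semialgebraic subset of $\mathbb R^p$ has empty interior if and only if its dimension is below $p$, and it then has measure zero. Projections do not increase dimension. A semialgebraic set with a $p$-dimensional projection and fibers of dimension at most $q$ has dimension at most $p+q$ [13].

**(F3)** Let $p$ be a polynomial of degree at most $e$, and let $E\subset[-1,1]^s$ have relative volume $\theta>0$. Then $\sup_{[-1,1]^s}|p|\le(4s/\theta)^e\sup_E|p|$ [14].

**(F4)** The real roots of an integer polynomial can be isolated in polynomial time. The sign of another integer polynomial at these roots can also be decided in polynomial time [12].

## III. Problem Setting

### A. System model

We observe $y^{(\ell)}=\mathcal H_\gamma(A)w^{(\ell)}$ for $\ell=1,\dots,m$. The inputs are i.i.d. and centered, with covariance $\Sigma\succ0$, and they are *white* if $\Sigma=I$. The output covariance is

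$$C=\mathcal H_\gamma(A)\,\Sigma\,\mathcal H_\gamma(A)^\top=X_{S(A,\Sigma)}(\gamma), \tag{2}$$

where the array $S(A,\Sigma)$ is given by

$$S_{kk}=A^k\Sigma(A^k)^\top,\qquad S_{kl}=A^k\Sigma(A^l)^\top+A^l\Sigma(A^k)^\top\quad(k<l).$$

For Gaussian inputs, $C$ determines the law of the data, so no method can resolve an ambiguity in $C$. We put no sign condition on $\gamma$. The following assumption is needed only for finite samples.

**Assumption 1.** The input is white, and $\mathbb E\exp(\langle x,w\rangle^2/\sigma^2)\le2$ for every unit vector $x$.

### B. Eigenvector centrality ranking

**Problem 1.** Without knowing $A$ or $\gamma$, recover from the signals the orderings induced by $u_A$ and $v_A$, including all ties.

## IV. Ranking from Exact Covariances

### A. The balance identity

Let $a,b$ be positive unit vectors and let $\kappa>0$. We say that $(a,b,\kappa)$ *balances* a symmetric matrix $X$ if

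$$(a^\top Xa)\,\big(b^\top\operatorname{adj}(X)\,b\big)=\kappa\det X. \tag{3}$$

If $X=\mathcal H(A)\Sigma\mathcal H(A)^\top$ and $\mathcal H(A)$ is invertible, this reads

$$\|\mathcal H(A)^\top a\|_\Sigma^2\;\|\mathcal H(A)^{-1}b\|_{\Sigma^{-1}}^2=\kappa. \tag{4}$$

**Lemma 1 (Balance).** For every real polynomial $\mathcal H$, the triple $(u,v,\|u\|_\Sigma^2\|v\|_{\Sigma^{-1}}^2)$ balances $\mathcal H(A)\Sigma\mathcal H(A)^\top$.

*Proof.* If $\mathcal H(A)$ is invertible, then $\mathcal H(A)^\top u=\mathcal H(\lambda)u$ and $\mathcal H(A)^{-1}v=v/\mathcal H(\lambda)$, which gives (4). Otherwise, apply this to $\mathcal H+t$ and let $t\to0$ in (3). ∎

For symmetric $A$ and white input, this is the equality case of the Cauchy–Schwarz inequality $(x^\top Cx)(x^\top C^{-1}x)\ge\|x\|^4$, which characterizes eigenvectors. In the directed case one covariance no longer suffices for a converse, but a family of them does.

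**Lemma 2 (Converse).** Suppose that $(a,b,\kappa)$ balances $\mathcal H_g(A)\Sigma\mathcal H_g(A)^\top$ for all $g$ in a nonempty open subset of $\mathbb R^s$. Then $a=u$. If $T\ge2$, then also $b=v$.

*Proof.* Equation (3) is polynomial in $g$, so it holds for all $g$. Take $\mathcal H(x)=z-x$ and let $z\downarrow\lambda$. Since

$$u^\top(zI-A)^{-1}b=\frac{u^\top b}{z-\lambda}\to\infty,$$

the second factor in (4) diverges. The first factor must therefore tend to zero. Hence $A^\top a=\lambda a$ and $a=u$.

Now let $T\ge2$, and use the norm and inner product of $\Sigma^{-1}$. With $a=u$, comparing (4) with its instance $\mathcal H=1$ gives

$$\|\mathcal H(A)^{-1}b\|^2=\|b\|^2/\mathcal H(\lambda)^2 .$$

Take $\mathcal H(x)=1-tx$ and compare the coefficients of $t$ and $t^2$ at $t=0$:

$$\langle b,Ab\rangle=\lambda\|b\|^2,\qquad \|Ab\|^2+2\langle b,A^2b\rangle=3\lambda^2\|b\|^2 .$$

Taking $\mathcal H(x)=1-tx^2$ gives $\langle b,A^2b\rangle=\lambda^2\|b\|^2$. Thus $\|Ab\|^2=\lambda^2\|b\|^2$, and so $\|Ab-\lambda b\|^2=0$. Hence $b=v$. ∎

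### B. One process

Two networks $A$ and $B$ are confused under white input when, for some real polynomial $\mathcal G$ of any degree,

$$\mathcal H(A)\mathcal H(A)^\top=\mathcal G(B)\mathcal G(B)^\top. \tag{5}$$

**Theorem 1.** Let $\mathcal H$ be a generic filter of order $T\ge1$.

(a) If $A$ and $B$ are networks with rational entries and (5) holds, then $u_A=u_B$. If $T\ge2$, then also $v_A=v_B$.

(b) Let $T\ge2$, and let $f$ be a continuous vector-valued function on the networks with $n$ nodes. Then (5) implies $f(A)=f(B)$ for all rational networks $A,B$ if and only if $f(B)=f(v_Bu_B^\top)$ for every rational network $B$.

*Proof.* (a) Write $\mathcal H=\mathcal H_\gamma$. By Lemma 1 applied to $B$, the triple $(u_B,v_B,1)$ balances $X_{S(A,I)}(\gamma)$. The entries of $u_B$ and $v_B$ are algebraic numbers. The difference of the two sides of (3), evaluated at $X_{S(A,I)}(g)$, is therefore a polynomial in $g$ with algebraic coefficients. It vanishes at $\gamma$, whose coordinates are algebraically independent over $\mathbb Q$ and hence over $\overline{\mathbb Q}$. So it vanishes identically, and Lemma 2 applies.

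(b) Sufficiency follows from (a). For necessity, fix a rational network $B$. Since $I+B$ is primitive, there are rational numbers $t_k>0$ such that

$$A_k:=t_k(I+B)^k\to v_Bu_B^\top .$$

Each $A_k$ is a rational network, and (5) holds for $A_k$ and $B$ with $\mathcal G(x)=\mathcal H(t_k(1+x)^k)$. Hence $f(B)=f(A_k)\to f(v_Bu_B^\top)$. ∎

Part (b) singles out eigenvector centrality. Normalized degree and Katz centralities generally change when $B$ is replaced by $I+B$, while $u$ and $v$ do not. The extension to Katz centrality proposed in [1] thus needs further assumptions, as anticipated there.

Standard diffusion models form one-parameter families and are not generic. The same identity covers them.

**Proposition 1.** Let $A$ and $B$ be rational networks satisfying (5).

(a) If $\mathcal H(x)=(1-\alpha+\alpha x)^T$ with $\alpha$ transcendental, then $u_A=u_B$.

(b) If $\mathcal H(x)=e^{tx}$ with $t$ outside a fixed countable set, then $u_A=u_B$ and $v_A=v_B$.

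The proof is in Appendix A.

### C. Several processes

Rationality cannot simply be dropped from Theorem 1 (Proposition 2 below). We can replace it by observing several processes on the same network, such as discussions of different topics. This also removes the need for white input.

**Theorem 2.** Let $T\ge1$ and $K=N^2+1$. There is a semialgebraic set $\mathcal F\subset(\mathbb R^s)^K$ of measure zero, depending only on $T$, with the following property. Let $(\gamma^1,\dots,\gamma^K)\notin\mathcal F$. Let $A,B$ be networks of any size with real weights, let $\Sigma,\Sigma'\succ0$, and let $g^1,\dots,g^K\in\mathbb R^s$. If

$$\mathcal H_{\gamma^j}(A)\,\Sigma\,\mathcal H_{\gamma^j}(A)^\top=\mathcal H_{g^j}(B)\,\Sigma'\,\mathcal H_{g^j}(B)^\top,\qquad j=1,\dots,K, \tag{6}$$

then $u_A=u_B$. If $T\ge2$, then also $v_A=v_B$.

*Proof.* The idea is that two models of any size interact only through a subspace of $\mathbb R^{2N}$. For a linear subspace $U\subset\mathbb R^N\times\mathbb R^N$, define

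$$W_U=\{\gamma\in\mathbb R^s:\ (\nu(\gamma),\nu(g))\in U\text{ for some }g\in\mathbb R^s\}.$$

Call $U$ *thin* if $W_U$ has empty interior, and let $\mathcal F=\bigcup_{U\text{ thin}}(W_U)^K$.

Identify subspaces with their orthogonal projectors. They then form an algebraic set of dimension $\max_jj(2N-j)=N^2$. By (F1), the set of tuples $(U,\gamma^1,\dots,\gamma^K)$ with $U$ thin and every $\gamma^j\in W_U$ is semialgebraic. By (F2), its dimension is at most $N^2+K(s-1)=Ks-1$. Its projection $\mathcal F$ therefore has measure zero.

Given the two models, let $S=S(A,\Sigma)$ and $S'=S(B,\Sigma')$, and take

$$U=\Big\{(\xi,\xi'):\ \sum_{k\le l}\xi_{kl}S_{kl}=\sum_{k\le l}\xi'_{kl}S'_{kl}\Big\}.$$

By (6), every $\gamma^j$ lies in $W_U$. Since the tuple is outside $\mathcal F$, the set $W_U$ contains a nonempty open set. For each $\gamma$ in that set, $X_S(\gamma)$ is also a covariance generated by $(B,\Sigma')$. By Lemma 1, all these matrices are balanced by one triple $(u_B,v_B,\kappa)$. Lemma 2 completes the proof. ∎

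**Remark 1 (Consistency).** Fit the $K$ sample covariances by least squares over a compact set of parameters that contains the true ones. Almost surely, as the number of samples per process grows, every limit point of the fits satisfies (6). Perron vectors depend continuously on the network, so the identified vectors are estimated consistently.

## V. Ranking with Confidence

We return to one process and make Theorem 1 quantitative and algorithmic. With integer weights, each entry of $C$ is an integer quadratic form evaluated at $\gamma$. The algorithm guesses the filter, decodes these forms, and tests the resulting array. The guess may be wrong, and the array need not come from any graph. We show that an array passing the test gives the correct centralities anyway.

### A. A certificate for arrays

For an array $S$, define

$$P(z)=z^2I-zS_{01}+S_{11},\qquad Q(z)=z^2I-zS_{01}+S_{01}^2-S_{02}-S_{11},$$

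where $Q$ is used only if $T\ge2$.

**Definition 1 (Certified array).** The array $S$ is *certified*, with output $a$ (and $b$ if $T\ge2$), if the following hold.

1. $S_{00}=I$, and $\det P$ has a real root. At the largest such root $\rho$, we have $P(\rho)\succeq0$, with kernel spanned by a positive unit vector $a$.
2. If $T\ge2$, then $a^\top S_{01}a=2\rho$ and $a^\top S_{02}a=2\rho^2$. Moreover $Q(\rho)\succeq0$, with kernel spanned by a positive unit vector $b$.

**Lemma 3 (Certificate).** Let $A$ be a network.

(a) The array $S(A,I)$ is certified.

(b) Suppose that $S$ is certified and that $(u_A,v_A,1)$ balances $X_S(g)$ for all $g$. Then $a=u_A$, and $b=v_A$ if $T\ge2$.

*Proof.* (a) Here $P(z)=(zI-A)(zI-A)^\top$ and $Q(z)=(zI-A)^\top(zI-A)$. So $\rho=\lambda$, $a=u$ and $b=v$. The two scalar conditions follow from $u^\top A^ku=\lambda^k$.

(b) The matrix $P(\rho)=X_S(\rho,-1,0,\dots,0)$ is singular, and its adjugate is a positive multiple of $aa^\top$. Since $v^\top a>0$, equation (3) gives $u^\top P(\rho)u=0$. As $P(\rho)\succeq0$, we conclude that $u=a$.

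Let $T\ge2$. From $u^\top P(\rho)u=0$ and $u^\top S_{01}u=2\rho$ we get $u^\top S_{11}u=\rho^2$. For $X=X_S(1,-t,0,\dots,0)$ and small $t$, balance then gives $v^\top X^{-1}v=(1-t\rho)^{-2}$. Also

$$X^{-1}=I+tS_{01}+t^2(S_{01}^2-S_{11})+O(t^3).$$

Therefore $v^\top S_{01}v=2\rho$ and $v^\top(S_{01}^2-S_{11})v=3\rho^2$. Balance at $X_S(1,0,-t,0,\dots,0)$, to first order in $t$, gives $v^\top S_{02}v=u^\top S_{02}u=2\rho^2$. Hence

$$v^\top Q(\rho)v=\rho^2-2\rho^2+3\rho^2-2\rho^2=0 .$$

Since $Q(\rho)\succeq0$, it follows that $v=b$. ∎

### B. From approximate to exact agreement

Let $\mathcal B=[-1,1]^s$. Let $\mathcal P(e,M)$ be the set of nonzero integer polynomials in $s$ variables with degree at most $e$ and with absolute coefficients summing to at most $M$. A point $g\in\mathcal B$ is *$\delta$-nonresonant* if $|p(g)|\ge\delta$ for all $p\in\mathcal P(e,M)$. This is a quantitative form of genericity.

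**Lemma 4 (Rigidity).** There are integers $e\ge2$ and $M_0\ge N$, computable from $T$, such that the following holds. Let $D\ge1$ be an integer and $0<\delta\le1$, and put $M=M_0D^e$ and $\tau=\delta/(2M)$. Let $S,S'$ be arrays of any size with integer entries in $[-D,D]$. Suppose that $g$ is $\delta$-nonresonant and that

$$\|X_S(g)-X_{S'}(\gamma)\|_{\max}\le\tau\quad\text{for some }\gamma\in\mathcal B .$$

Then for every $g'$ in a neighborhood of $g$ in $\mathcal B$, there is $\gamma'\in\mathcal B$ with $X_S(g')=X_{S'}(\gamma')$.

The proof is in Appendix B. The tolerance $\tau$ does not depend on $n$. Moreover, nonresonance is required only of the guess $g$, where it can be checked.

### C. Non-asymptotic performance

Given $T$, an integer $d\ge2$ and $\epsilon\in(0,1/2]$, set

$$D=2d^{2T},\qquad M=M_0D^e,\qquad \delta=\lceil d/\epsilon\rceil^{-c_1},\qquad \tau=\frac{\delta}{2M}.$$

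The integer $c_1=c_1(T)\ge1$ is fixed in the proof below. Let $\mathcal N\subset\mathcal B$ be a regular grid of mesh $\tau/(4eM)$.

> **Algorithm 1: Certified blind ranking on digraphs**
>
> **Input:** signals $y^{(1)},\dots,y^{(m)}$ and parameters $T,d,\epsilon$.
>
> 1. Compute $\widehat C=\frac1m\sum_\ell y^{(\ell)}(y^{(\ell)})^\top$.
> 2. For each $\delta$-nonresonant $g\in\mathcal N$:
>    - For every $i\le j$, search for $q_{ij}\in\{0,\dots,D\}^N$ with $|\langle q_{ij},\nu(g)\rangle-\widehat C_{ij}|\le\tau/2$. If some search fails, go to the next $g$.
>    - Form the array $S$ with $(S_{kl})_{ij}=(S_{kl})_{ji}=(q_{ij})_{kl}$.
>    - If $S$ is certified, **return** its output and the induced orderings.
> 3. **Abstain.**

**Theorem 3.** For each $T\ge1$ there is a constant $c=c(T)$ such that the following holds. For all $d\ge2$ and $\epsilon\in(0,1/2]$, there is a set $\mathcal E\subset\mathcal B$ of relative volume at most $\epsilon$, depending only on $(T,d,\epsilon)$, with this property. Let $A$ be any network with integer entries and with row and column sums at most $d$. Let $\gamma\in\mathcal B$ and $\eta\in(0,1/2]$, and let Assumption 1 hold. If

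$$m\ge\sigma^4(d/\epsilon)^c\log(n/\eta), \tag{7}$$

then with probability at least $1-\eta$:

(i) Algorithm 1 either abstains or returns exactly $u_A$, together with $v_A$ if $T\ge2$.

(ii) If $\gamma\notin\mathcal E$, it does not abstain.

The algorithm uses at most $(nmd/\epsilon)^c$ arithmetic operations.

*Proof.* Write $\mathcal P=\mathcal P(e,M)$.

*The exceptional set.* Let $\mathcal E$ be the set of points that are not $2\delta$-nonresonant. Each $p\in\mathcal P$ has a coefficient of absolute value at least one. By equivalence of norms, $\sup_{\mathcal B}|p|\ge c_0$ for some $c_0=c_0(T)>0$. By (F3) and a union bound over $\mathcal P$, the relative volume of $\mathcal E$ is at most

$$(2M+1)^{\binom{e+s}{s}}\cdot4s\,(2\delta/c_0)^{1/e}.$$

Since $M\le d^{O_T(1)}$ and $d/\epsilon\ge4$, this is at most $\epsilon$ once $c_1(T)$ is large enough.

*Concentration.* Every row of $\mathcal H_\gamma(A)$ has Euclidean norm at most $sd^T$. Each product $y_iy_j$ is thus sub-exponential with norm at most $\sigma^2s^2d^{2T}$. Assumption 1 forces $\sigma\ge1$, and $1/\tau\le(d/\epsilon)^{O_T(1)}$. For $c$ large enough, Bernstein's inequality [15, Sec. 2.8] and a union bound over the entries show that (7) implies

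$$\|\widehat C-C\|_{\max}\le\tau/4 \tag{8}$$

with probability at least $1-\eta$. Assume (8) from now on. The true array $S^*=S(A,I)$ has integer entries in $[0,D]$, because $A^k(A^l)^\top$ has row sums at most $d^{k+l}$.

*Proof of (i).* Suppose that the algorithm returns at the point $g$ with the array $S$. By (8),

$$\|X_S(g)-X_{S^*}(\gamma)\|_{\max}\le3\tau/4 .$$

By Lemma 4, for all $g'$ near $g$ in $\mathcal B$, the matrix $X_S(g')$ is a covariance generated by $A$ from white noise. By Lemma 1, it is balanced by $(u_A,v_A,1)$. This polynomial identity in $g'$ holds on a set with nonempty interior, hence everywhere. Lemma 3(b) shows that the output is correct.

*Proof of (ii).* Let $\gamma\notin\mathcal E$, and let $g$ be the nearest grid point. For every $p\in\mathcal P$,

$$|p(g)-p(\gamma)|\le eM\|g-\gamma\|_\infty\le\tau/4. \tag{9}$$

In particular, $g$ is $\delta$-nonresonant. Since $e\ge2$ and $ND\le M$, every nonzero form $\langle q,\nu(\cdot)\rangle$ with integer $q\in[-D,D]^N$ belongs to $\mathcal P$.

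By (8) and (9), the true coefficient vector of each entry passes the search in Step 2. No other vector does: the difference of two solutions would be an element of $\mathcal P$ with absolute value at most $\tau<\delta$ at $g$. So the array decoded at $g$ is $S^*$, which is certified by Lemma 3(a). The algorithm therefore returns at $g$ or earlier.

*Running time.* The sets $\mathcal N$, $\mathcal P$ and $\{0,\dots,D\}^N$ have size $(d/\epsilon)^{O_T(1)}$. It remains to check Definition 1 for an integer array.

The polynomial $\det P$ is monic of degree $2n$. The matrix $P(\rho)$ is positive semidefinite with a one-dimensional kernel exactly when all coefficients of $\det(xI+P(\rho))$ are nonnegative and zero is a simple root. Its kernel is then spanned by a positive vector exactly when the first column of $\operatorname{adj}P(\rho)$ is positive, and this column is proportional to $a$. The same statements hold for $Q(\rho)$ and $b$.

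Every test, and every comparison between two centralities, is thus the sign of an integer polynomial at $\rho$. These polynomials have degree and bit size polynomial in $n$ and $\log D$, so (F4) applies. ∎

The bound (7) involves no eigengap and no separation between centralities. For simple digraphs one may take $d=n$, so polynomially many signals suffice at every density. Rational weights are covered after clearing denominators.

## VI. Examples and Lower Bounds

### A. The principal component can reverse the ranking

Let $p=(1,\dots,n)^\top$, $q=(n,\dots,1)^\top$ and $A=pq^\top$. Then $u\propto q$ is strictly decreasing and $\lambda=q^\top p$. For any nonconstant filter with nonnegative coefficients, $\mathcal H(A)=\gamma_0I+\beta pq^\top$ with $\beta>0$. Under white input,

$$C-\gamma_0^2I=\gamma_0\beta(pq^\top+qp^\top)+\beta^2\|q\|^2pp^\top .$$

This matrix is positive. Its leading eigenvector is a positive vector $x=k_1p+k_2q$, with eigenvalue $\mu>0$. Subtracting the equations for $k_1$ and $k_2$, and using $\|p\|=\|q\|$, gives

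$$(k_1-k_2)\big(\mu+\gamma_0\beta(\|p\|^2-\lambda)\big)=\beta^2\|q\|^2\,p^\top x>0 .$$

As $\lambda\le\|p\|^2$, we get $k_1>k_2$, so $x$ is strictly increasing. With unlimited data, the estimator of [1] orders every pair of nodes against their influence.

### B. The edges need not be identifiable

Let $A_0$ be any strongly connected digraph on $k\ge2$ nodes, and let $R$ be the adjacency matrix of a directed triangle. With $\mathbf 1\in\mathbb R^3$ the all-ones vector, consider the $2^k$ digraphs

$$A=A_0\otimes\mathbf 1\mathbf 1^\top+\operatorname{diag}(R^{\pm1},\dots,R^{\pm1}).$$

The space $\mathbb R^{3k}$ splits orthogonally into the vectors that are constant on each triangle and $k$ zero-sum planes. On the first part, $A$ acts as $3A_0+I$. On each plane, it is a rotation by $\pm2\pi/3$, so $\mathcal H(A)\mathcal H(A)^\top$ acts there as $|\mathcal H(e^{2\pi i/3})|^2I$. All $2^k$ edge sets therefore give the same covariance under every filter.

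### C. The hypotheses of Theorem 1 are needed

*Genericity.* Take $\mathcal H(x)=x$ and $p,q$ as above. For every permutation matrix $\Pi$, the network $p(\Pi q)^\top$ has covariance $\|q\|^2pp^\top$. These networks realize all $n!$ strict influence rankings.

*Order two for exposure.* Let

$$A=\begin{pmatrix}0&1&1&1\\1&0&0&1\\0&1&0&0\\0&0&1&0\end{pmatrix}.$$

Both $A+A^\top$ and $AA^\top$ are unchanged when nodes 3 and 4 are swapped. So $A$ and its relabeling have the same covariance under every first-order filter. However, $v_3=\lambda v_4$ with $\lambda=(1+\sqrt5)/2$, so their exposure rankings differ. A generic first-order filter thus always reveals influence, but may hide exposure.

*A restriction on the weights.* With real weights, one process fails even if the filter is known.

**Proposition 2.** Let $A$ be a positive matrix. Suppose that $\mathcal H(\lambda)\ne0$, that $\mathcal H$ is injective on the spectrum of $A$, and that $\mathcal H'$ has no zero there. (Almost every filter qualifies.) Then every unit vector $a$ close to $u_A$ equals $u_B$ for some positive real matrix $B$ with $\mathcal H(B)\mathcal H(B)^\top=\mathcal H(A)\mathcal H(A)^\top$.

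*Proof.* The eigenvalues of the derivative of $B\mapsto\mathcal H(B)$ at $A$ are the divided differences of $\mathcal H$ on the spectrum of $A$ [16, Thm. 3.9]. They are nonzero, so this map is locally invertible.

Let $h$ have the sign of $\mathcal H(\lambda)$ and satisfy $|h|=\|\mathcal H(A)^\top a\|$. Then $\mathcal H(A)^\top a/h$ is a unit vector close to $a$. Choose a rotation $O$ close to $I$ with $O^\top\mathcal H(A)^\top a=ha$. Local invertibility gives a positive $B$ with $\mathcal H(B)=\mathcal H(A)O$, and this leaves the covariance unchanged.

The eigenvalue $h$ of $\mathcal H(B)^\top$ is simple, because it is close to the simple eigenvalue $\mathcal H(\lambda)$ of $\mathcal H(A)$. Since $B^\top$ commutes with $\mathcal H(B)^\top$, the positive vector $a$ is an eigenvector of $B^\top$. Hence $a=u_B$. ∎

When $A$ is the all-ones matrix, all $n!$ strict rankings are compatible with its covariance.

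### D. Logarithmically many signals are necessary

**Proposition 3.** Let the input be white and Gaussian. Let the filter be known, with $\gamma_0\neq0$ and $\sum_{k\ge1}2^k|\gamma_k|\le|\gamma_0|/2$. Suppose that a method recovers the influence ranking with probability at least $1/2$ on every integer network with row and column sums at most 2. Then it needs $m\ge(1/6-o(1))\log n$ signals.

*Proof.* Take the directed cycle $A_{i+1,i}=A_{1n}=1$ and add the loop $A_{11}=1$. Then $\lambda>1$, $u_{j+1}=\lambda u_j$ for $2\le j<n$, and $u_1=\lambda u_n$. The relabelings of $A$ thus have $n!$ distinct rankings.

Since $\|A\|_2\le2$, all their covariances have eigenvalues in $[\gamma_0^2/4,\,9\gamma_0^2/4]$. The Kullback–Leibler divergence per signal between any two of them is at most

$$\frac n2\max_{1/9\le\mu\le9}(\mu-1-\log\mu)\le3n .$$

By Fano's inequality, the average probability of success is at most $(3nm+\log2)/\log n!$. ∎

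These filters form a set of positive volume. For fixed $T$, $d$ and small enough $\epsilon$, the dependence on $n$ in (7) is therefore optimal.

## VII. Discussion

Blind centrality ranking does not require the covariance to share eigenvectors with the graph. A single invariant of the covariance pins down the Perron vectors of every strongly connected digraph, under one generic filter for rational weights and under several for real weights. In this setting, bypassing topology inference is more than a saving, since the edges may not be identifiable at all.

Several questions remain open. The exponent $c(T)$ comes from quantifier elimination and is large, so Algorithm 1 establishes tractability but is not a practical method. Theorem 2 and Proposition 1 concern identifiability, and we prove no rates for them. We do not know the least number of processes that suffices in Theorem 2, or whether it must grow with $T$. Finally, additive measurement noise destroys identity (1), and handling it would require a different invariant.

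## Appendix A: Proof of Proposition 1

Put $a=u_B$ and $b=v_B$. By Lemma 1, the triple $(a,b,1)$ balances $\mathcal H(A)\mathcal H(A)^\top$.

(a) Equation (3) is polynomial in $\alpha$ with algebraic coefficients, so it holds for all $\alpha$. For $\alpha\ne0$, the filter is a multiple of $(z-x)^T$ with $z=1-1/\alpha$, and (4) is unchanged by rescaling the filter. Let $z\downarrow\lambda$ through values other than 1. As in Lemma 2, the second factor of (4) diverges, so $(\lambda I-A^\top)^Ta=0$. Since $\lambda$ is algebraically simple, $a=u_A$.

(b) Equation (4) reads

$$\|e^{t(A^\top-\lambda I)}a\|^2\;\|e^{-t(A-\lambda I)}b\|^2=1 .$$

The left side is analytic in $t$. For each pair $(A,B)$, the equation therefore holds either on a discrete set or for all real $t$. Exclude the union of these discrete sets over the countably many rational pairs.

If the equation holds for all $t$, the two norms are at least $v_A^\top a>0$ and $u_A^\top b>0$, respectively. Hence both are bounded on $\mathbb R$. Every eigenvalue other than $\lambda$ has real part below $\lambda$. Boundedness of the first norm as $t\to-\infty$ then forces $a=u_A$, and boundedness of the second as $t\to+\infty$ forces $b=v_A$. ∎

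## Appendix B: Proof of Lemma 4

Consider the set, depending only on $T$,

$$\mathcal Z=\Big\{(L,g,t)\in\mathbb R^{2N\times2N}\times\mathbb R^s\times\mathbb R:\ \Big\|L\begin{pmatrix}\nu(g)\\ \nu(\gamma)\end{pmatrix}\Big\|_\infty\le t\ \text{ for some }\gamma\in\mathcal B\Big\}.$$

By (F1), membership in $\mathcal Z$ is determined by the signs of integer polynomials $R_1,\dots,R_J$ in $(L,g,t)$. Let $e\ge2$ bound their degrees, and let $M_0\ge N$ bound the sums of their absolute coefficients.

Each entry of $X_S(g)-X_{S'}(\gamma)$ is a linear form in $(\nu(g),\nu(\gamma))$ with integer coefficients in $[-D,D]$. Choose at most $2N$ of these forms that span all the others. Make them the rows of $L$, padding with zero rows. The hypothesis gives $(L,g,\tau)\in\mathcal Z$.

Substitute this integer matrix $L$. Each $R_j(L,\cdot,\cdot)$ is then either identically zero or of the form

$$t^{k_j}\big(p_j(g')+t\,r_j(g',t)\big),$$

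with $p_j\in\mathcal P(e,M)$ and $|r_j|\le M$ on $\mathcal B\times[0,1]$.

By nonresonance, $|p_j(g)|\ge\delta$. So $g$ has a neighborhood $\mathcal O$ in $\mathcal B$ on which every $p_j$ keeps its sign and satisfies $|p_j|>\delta/2$. For $0<t\le\tau$ we have $|t\,r_j|\le\delta/2$. All the $R_j(L,\cdot,\cdot)$ therefore have constant sign on $\mathcal O\times(0,\tau]$.

This set contains $(g,\tau)$, so $(L,g',t)\in\mathcal Z$ for all $g'\in\mathcal O$ and $t\in(0,\tau]$. Let $t\downarrow0$. By compactness of $\mathcal B$, some $\gamma'\in\mathcal B$ makes all the chosen forms vanish at $(\nu(g'),\nu(\gamma'))$. Since they span the others, $X_S(g')=X_{S'}(\gamma')$. ∎
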